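\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{\large\textbf{Strategy-Proofness and Bayesian Stability\\ in Matching with Transfers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I ask when a clearinghouse can elicit workers' private information and announce a matching and wages that are Bayesian stable given what the announcement reveals. Types are finite and independent, firms are initially uninformed, and a firm's value of a worker depends on his type. Two conditions suffice: the average value of the types who accept a wage does not rise with the wage, and this average does not depend on the worker's tastes across firms. Under them, some lottery over group strategy-proof mechanisms is Bayesian stable. Among workers whose reservation wage at a firm determines their value to it, the conditions describe the maximal domain. If such a worker violates either one, then for every sufficiently small scale of the type-dependent part of firms' values there is a market containing him in which no Bayesian stable mechanism is even Bayesian incentive compatible. The second condition holds automatically when worker values are additively separable, and fails for generic firm values when they are not. Comonotonicity of relative preferences, which generically restores the Lone Wolf and lattice properties, is not sufficient.

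\medskip
\noindent\textsc{Keywords.} Matching, Bayesian stability, strategy-proofness, interdependent values, deferred acceptance, maximal domain.

\noindent\textsc{JEL classification.} C78, D47, D82.
\end{abstract}

\section{Introduction}

Can a stable matching be reached by asking workers what they know? When a worker's information concerns only his own preferences, it can. The mechanism that selects the worker-optimal stable outcome makes truthful reporting a dominant strategy for workers \citep{leonard,dg}. This is a main use of the structure theory of stable outcomes. The lattice property provides the worker-optimal outcome, and the Lone Wolf property implies that it cannot be manipulated \citep{jkr}.

When a worker's information also determines his value to firms, the relevant notion is Bayesian stability \citep{liu,chenhu}. Firms update their beliefs from the outcome, and again from a worker's acceptance of an offer. Stable outcomes always exist, but the general existence argument lets firms learn every type, and it gives workers no reason to disclose them. \citet{li} shows that the Lone Wolf and lattice properties hold generically among outcomes that share an information structure, if worker values are additively separable or if values are comonotone and beliefs are independent. He leaves open which information structures support a stable outcome.

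His results suggest that strategy-proofness might survive as well. The classical argument cannot show this, because a worker who changes his report also changes what firms believe. The information structure has to be designed together with the outcome. This paper determines the domain on which that can be done, for independent types and initially uninformed firms.

Two conditions matter. Selection is \emph{advantageous} if the average value to a firm of the types who would work for it at a given wage weakly falls as the wage rises. Tastes are \emph{uninformative} if this average is unchanged by learning how the worker compares firms with one another.

The first main result is that, under the two conditions, there is a Bayesian stable mechanism that is group strategy-proof for every realization of its lottery (Theorem~\ref{thm:exist}). It is a limit of deferred acceptance procedures in which workers bid by promising firms an expected profit. Each promise is converted into a wage in such a way that it is correct on average over the types who would make it. The procedure never learns how much further an employed worker would have gone, so the promise is still correct when the outcome is announced. The construction extends to firms that hire many workers under gross substitutes, provided that types enter profits additively (Theorem~\ref{thm:many}).

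The second main result is a converse (Theorems~\ref{thm:taste} and~\ref{thm:domain}). Consider workers whose reservation wage at a firm determines their value to it, which is so whenever distinct types have distinct reservation wages. Suppose that one such worker violates either condition. Then, for every sufficiently small scale of the type-dependent part of firms' values, there is a market containing him in which no Bayesian stable mechanism is Bayesian incentive compatible. This is true whatever lotteries the mechanism uses and whatever it tells firms in addition to the outcome. Hence the maximal domain is the same for Bayesian incentive compatibility and for group strategy-proofness.

The need for advantageous selection is the familiar lemons problem. The need for uninformative tastes comes from competition among workers. Suppose that a worker loses a job to a rival and takes another job. Stability requires the rival's terms to match what the loser would have offered, and the rival's incentives require that they be no more generous to the firm on average. So the rival's wage discloses how much the loser wanted the job. If this is news about his productivity, competition puts it into his own wage, and he has a reason to misreport.

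Additive separability thus has a special place. It makes tastes uninformative whatever firms' values are, and without it tastes are informative for all firm values outside a proper linear subspace. Comonotonicity cannot take its place (Proposition~\ref{prop:example}).

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:failure} gives two failures. Section~\ref{sec:exist} constructs the mechanism. Section~\ref{sec:domain} proves the converse. Section~\ref{sec:ext} treats many-to-one markets and correlated types, and Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app} contains the proofs.

\paragraph{Related literature.}
The model is that of \citet{liu}, \citet{chenhu} and \citet{li}, and it descends from \citet{lmps}. Their notions of stability do not impose incentive compatibility, although \citet{liu} discusses it as a further requirement. That the two can conflict is not a new observation. Two polar cases in which they do not conflict are also well understood. If firms' values do not depend on types, the classical theorem applies; see \citet{hm} and \citet{bm} for many-to-one markets. If workers' values do not depend on types, nothing needs to be elicited. For independent types, Theorem~\ref{thm:exist} contains both cases. I know of no earlier characterization of the domain.

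Without transfers, \citet{cco} show that stable mechanisms generally fail to exist when colleges hold private signals about students and observe the whole matching. \citet{bikh} and \citet{dm} study incentives in models without transfers in which a firm observes its own worker's type. \citet{yenmez} studies the compatibility of incentive constraints with several stability notions under transfers. The generic impossibility below recalls that of \citet{jmmz}, but its source is different. Here the reporting agents have private values and only Bayesian incentives are required.

The construction borrows several ideas. Bidding on a grid and passing to the limit is the method of \citet{ck} and \citet{kc}. Group strategy-proofness of deferred acceptance with contracts is due to \citet{hk}. Pricing a contract by the pool that accepts it is standard in selection markets \citep{akerlof,dmw,ag}. Revealing only the threshold that a winner has passed is the idea behind the winner privacy of \citet{ms} and the cutoff mechanisms of \citet{dworczak}. Proposition~\ref{prop:lemons} is a version of the lemons bargaining argument of \citet{samuelson}. The new steps are the calibration that makes these ideas work together across heterogeneous firms, and the proof that a rival's wage must disclose tastes.

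\section{The matching market}\label{sec:model}

There are finite sets $I$ of workers and $J$ of firms. Worker $i$ privately knows his type $t_i$, an element of a finite set $T_i$. The profile $t\in T=\prod_iT_i$ has a full-support prior $\beta$, and firms know only the prior. If $i$ works for $j$ at the wage $p\in\R$, he gets $a_{ij}(t_i)+p$ and the firm gets $b_{ij}(t_i)-p$. Unmatched agents get zero. Worker values are \emph{additively separable} if $a_{ij}(t_i)-a_{i\ell}(t_i)$ never depends on $t_i$.

The following assumption is maintained except in Section~\ref{sec:corr}.

\begin{assumption}[Independence]\label{ass:ind}
Types are independent across workers.
\end{assumption}

\subsection{Mechanisms}

An \emph{outcome} $o=(\mu,p)$ consists of a one-to-one matching $\mu$ and a wage $p_i$ for each employed worker. For an unemployed worker, set $\mu(i)=i$, $p_i=0$ and $a_{ii}=0$. Worker $i$'s payoff is $u_i(t,o)=a_{i\mu(i)}(t_i)+p_i$. Firm $j$'s realized profit $z_j(t,o)$ is $b_{ij}(t_i)-p_i$ if it employs $i$, and zero if it is vacant.

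A \emph{mechanism} assigns a Borel probability distribution over outcomes to each profile of reported types.

\begin{definition}
A mechanism is
\begin{enumerate}[label=(\roman*)]
\item \textbf{Bayesian incentive compatible} (BIC) if truthful reporting maximizes the expected payoff of every type of every worker when the others are truthful;
\item \textbf{strategy-proof} if it does so for every profile of the others' reports;
\item \textbf{group strategy-proof} if it is a lottery over maps from $T$ to outcomes, under each of which no group of workers can ever make all of its members strictly better off by misreporting.
\end{enumerate}
\end{definition}

Each property implies the one before it. By the revelation principle, the impossibility results for BIC mechanisms also cover equilibria of games in which workers send other messages.

\subsection{Bayesian stability}

Let $t$ be drawn from $\beta$, and let $o$ be drawn by the mechanism at the report $t$. Firms observe $o$. Probabilities and expectations refer to this joint distribution. Given $o$, the \emph{willingness set} of an offer $q$ from $j$ to $i$ is
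\[
D_{ij}(q)=\{t\in T:\ a_{ij}(t_i)+q>u_i(t,o)\}.
\]

\begin{definition}\label{def:stable}
A mechanism is \textbf{Bayesian stable} if, for almost every outcome $o$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item \emph{Individual rationality} (IR): $u_i(t,o)\ge0$ for all $i$ and all $t$ with $\Pr(t\mid o)>0$, and $\E[z_j\mid o]\ge0$ for all $j$.
\item \emph{No blocking}: there are no $i$, $j\ne\mu(i)$ and $q$ such that $\Pr(D_{ij}(q)\mid o)>0$ and the \emph{gain}
$\E[\,b_{ij}-q-z_j\mid o,\,D_{ij}(q)\,]$ is positive.
\end{enumerate}
\end{definition}

For a deterministic mechanism, give every firm the partition of $T$ into the mechanism's level sets. The definition then says that every resulting state is Bayesian stable in the sense of \citet{chenhu} and \citet{li}. With lotteries, the same applies after the draw is added to the state.

It is convenient to write offers as raises over the current wage. For $c\in\R$, let
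\[
G_{ijc}(t,o)=\bigl(b_{ij}(t_i)-p_i-c-z_j(t,o)\bigr)\,
\one\{\mu(i)\ne j,\ a_{ij}(t_i)+c>a_{i\mu(i)}(t_i)\}.
\]
For each matching, this function is continuous in wages.

\begin{lemma}[Linear form]\label{lem:linear}
A mechanism is Bayesian stable if and only if, almost surely,
\[
u_i\ge0,\qquad \E[z_j\mid o]\ge0,\qquad \E[G_{ijc}\mid o]\le0
\]
for all $i$, all $j$ and all rational $c$.
\end{lemma}

Rational raises suffice because a blocking offer can be lowered slightly without changing its willingness set. By iterated expectations, if these inequalities hold when each firm conditions on $o$ and on a further public or private signal, then they hold given $o$ alone. Additional disclosure therefore cannot overturn any impossibility result below.

\section{Failure of incentive compatibility}\label{sec:failure}

\citet{li} calls values \emph{comonotone} if $a_{ij}(s)-a_{i\ell}(s)>a_{ij}(s')-a_{i\ell}(s')$ implies $b_{ij}(s)\ge b_{ij}(s')$, for all workers $i$, firms $j\ne\ell$ and types $s,s'$. The following market has comonotone values. Moreover, no firm gets a worse worker by offering a lower wage, whether he is employed or not.

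\begin{example}[A rival's wage]\label{ex:rival}
There are two identical firms $A$ and $A'$, and a third firm $B$. Worker $1$ has two equally likely types, with values
\[
\begin{array}{c|cc|cc}
 & a_{1A}=a_{1A'} & b_{1A}=b_{1A'} & a_{1B} & b_{1B}\\ \hline
s^A & 1 & 12 & 0 & 20\\
s^B & 0 & 10 & 9 & 20
\end{array}
\]
Worker $2$ values every job at $\theta$, which is $8$ with probability $0.01$ and $20$ otherwise. He is worth $0$ to $B$ and $-100$ to $A$ and $A'$.
\end{example}

\begin{proposition}\label{prop:example}
In Example~\ref{ex:rival}, no Bayesian stable mechanism is BIC.
\end{proposition}

When $\theta=20$, worker $2$ gets the job at $B$. He could often get it by reporting $8$, so he cannot be asked to leave $B$ more than $14$ on average. But as long as type $s^B$ is possible, $B$ can earn almost $17$ by approaching worker $1$. The outcome must therefore often reveal that worker $1$ has type $s^A$. Firms $A$ and $A'$ then bid his wage up, and type $s^B$ prefers to report $s^A$.

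The second failure concerns increasing and supermodular values, the leading case in \citet{lmps}. It needs only one worker.

\begin{proposition}[Sorting]\label{prop:sorting}
Consider one worker with types $1,\dots,N$, where $N\ge2$, and two firms $A$ and $B$. Suppose that $b_A$ and $a_B-a_A$ are strictly increasing and that $b_B-b_A$ is nondecreasing. Then constants can be added to $b_A$ and $b_B$ so that no Bayesian stable mechanism is BIC.
\end{proposition}

\section{A strategy-proof stable mechanism}\label{sec:exist}

\subsection{Advantageous selection and uninformative tastes}

For each wage $p$ that some type of worker $i$ weakly prefers, at firm $j$, to unemployment, let
\[
m_{ij}(p)=\E[\,b_{ij}\mid a_{ij}+p\ge0\,].
\]

\begin{assumption}[Advantageous selection]\label{ass:adv}
Every $m_{ij}$ is nonincreasing.
\end{assumption}

This holds if types with lower reservation wages are weakly more productive. It asks for less, since it restricts only averages.

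Two types $s,s'\in T_i$ have the same \emph{taste} if $a_{ij}(s)-a_{ij}(s')$ does not depend on $j$. This relation partitions $T_i$ into \emph{taste classes}. The types in a class agree on every comparison between jobs, but they may disagree on whether a job is worth taking.

\begin{assumption}[Uninformative tastes]\label{ass:taste}
For all $i$, $j$ and $p$, and every taste class $C\subseteq T_i$,
\[
\E[\,b_{ij}\mid t_i\in C,\ a_{ij}+p\ge0\,]=m_{ij}(p)
\]
whenever the conditioning event is nonempty.
\end{assumption}

Under additive separability each worker has a single taste class, so Assumption~\ref{ass:taste} holds for all firm values. Both assumptions hold if firms' values do not depend on types. These cases can be mixed across workers, and also within a worker. For example, with two firms, let $b_A$ be constant, let $b_B$ be an increasing function of $a_B$, and let $a_A-a_B$ be independent of $a_B$.

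\begin{theorem}[Existence]\label{thm:exist}
Under Assumptions~\ref{ass:ind}--\ref{ass:taste}, there is a mechanism that is Bayesian stable and group strategy-proof.
\end{theorem}

In particular, the theorem covers ordered types with increasing values on both sides, provided that worker values are additively separable. Proposition~\ref{prop:sorting} shows what happens when they are strictly supermodular instead.

The simplest case shows why the mechanism withholds information and uses a lottery.

\begin{example}[Diluting the pool]\label{ex:pool}
There are two identical firms and one worker with equally likely types $L$ and $H$, where $(a,b)=(0,5)$ at $L$ and $(a,b)=(-4,2)$ at $H$. Under full revelation, $L$ earns the wage $5$ and $H$ is unemployed, so $H$ would misreport. Hiring both types for sure requires a wage of at least $4$, above their average value of $3.5$. Instead, hire at the wage $4$, with probability one after the report $L$ and with probability one half after the report $H$. Truthful reporting is optimal. An employed worker is worth exactly $4$ in expectation, and an unemployed worker is known to be $H$. So the mechanism is Bayesian stable.
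\end{example}

\subsection{Calibrated deferred acceptance}

Suppose that Assumptions~\ref{ass:ind}--\ref{ass:taste} hold. Fix a worker and omit his index. Extend $m_j$ to $\R$ by keeping it constant below the lowest wage at which it is defined. It is then a right-continuous nonincreasing step function. Hence for each $v\in\R$ there is a unique wage $w=w_j(v)$ such that
\begin{equation}\label{eq:wage}
m_j(w)\ \le\ v+w\ \le\ m_j(w-),
\end{equation}
where $m_j(w-)$ is the left limit. The \emph{contract} $x=(j,v)$ is the job at $j$ with wage $w_j(v)$. I call $v$ its \emph{margin}; it is the expected profit promised to the firm. The wage of a contract does not depend on any report.

Now fix a taste class $C$, and write $a_j(s)=\alpha_j-r(s)$ for $s\in C$. The \emph{level} of $x=(j,v)$ is $y(x)=\alpha_j+w_j(v)$, so that $x$ gives type $s$ the payoff $y(x)-r(s)$. Let $F$ be the distribution function of $r$ conditional on $C$. Draw $\xi$ uniformly from $(0,1]$, independently of types and across workers, and define the worker's \emph{rank}
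\[
Q=F(r(s)-)+\xi\,\bigl[F(r(s))-F(r(s)-)\bigr].
\]
Conditional on $C$, the rank is uniform on $(0,1]$. Types with lower ranks are weakly more willing to work.

\begin{lemma}[Calibration]\label{lem:cal}
For each taste class $C$, every contract $x=(j,v)$ can be given a \emph{cutoff} $\pi(x)\in[F(y(x)-),F(y(x))]$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\pi(x)>0$, then $\E[b_j\mid C,\ Q\le\pi(x)]=v+w_j(v)$.
\item If $0\le\pi'<\pi''\le1$ and $\pi''\ge\pi(x)$, then
\[
\E[b_j\mid C,\ \pi'<Q\le\pi'']\le v+w_j(v).
\]
\end{enumerate}
\end{lemma}

The interval in which the cutoff lies ensures that
\begin{equation}\label{eq:consistent}
Q\le\pi(x)\ \Rightarrow\ r(s)\le y(x),
\qquad
Q>\pi(x)\ \Rightarrow\ r(s)\ge y(x).
\end{equation}
It also ensures that a contract with a strictly higher level has a weakly higher cutoff.

Fix $\eps>0$ and restrict margins to $\{0,\eps,\dots,N\eps\}$, where $N\ge1$ and $N\eps>\max a+\max b$, the maxima being over all pairs and types. A contract with a positive cutoff has a wage of at least $-\max a$. By Lemma~\ref{lem:cal}(i), contracts with margin $N\eps$ therefore have cutoff zero. \emph{Calibrated deferred acceptance} has three steps.
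\begin{enumerate}
\item Compute each worker's taste class and rank from his report and his draw.
\item List his contracts in decreasing order of level. Break ties by decreasing cutoff, and then in a fixed order. Cutoffs are nonincreasing along the list. Declare acceptable the initial segment on which $\pi(x)\ge Q$.
\item In each round, every worker who is not held proposes his next acceptable contract, if one remains. Every firm holds the proposal with the highest margin, breaking ties by worker index, and rejects the others. When no new proposal is made, the held contracts are the outcome.
\end{enumerate}

The list depends only on the taste class. The rank determines only where the worker stops. Let the \emph{transcript} $\tau$ consist of all taste classes and the full record of proposals. It determines the outcome.

\begin{lemma}[What the procedure reveals]\label{lem:reveal}
Suppose that workers report truthfully. Conditional on $\tau$, their types are independent, and the following hold for each worker $i$.
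\begin{enumerate}[label=(\roman*)]
\item If he ends with the contract $(j,v)$, then $\E[b_{ij}\mid\tau]-p_i=v$.
\item If $(j,v)$ is on his list and he never proposed it, then
\[
\E[b_{ij}\mid\tau,\,D_{ij}(q)]-q\le v
\]
for every $q$ with $\Pr(D_{ij}(q)\mid\tau)>0$.
\end{enumerate}
\end{lemma}

Thus every firm expects exactly the margin that it holds. No worker has proposed the next margin on the grid, so no offer gains more than $\eps$. Calibrated deferred acceptance is therefore IR and stable up to $\eps$. It is also group strategy-proof, because each submitted ranking is consistent with the payoffs of the reported type. The mechanism of Theorem~\ref{thm:exist} is a limit of these mechanisms as $\eps\to0$.

\begin{remark}[Small violations]
Suppose that firm values $b$ are uniformly within $d$ of values $b'$ that satisfy Assumptions~\ref{ass:adv} and~\ref{ass:taste}. Apply Theorem~\ref{thm:exist} to $b'-d$. True values exceed these by an amount in $[0,2d]$. In the true market the mechanism is thus group strategy-proof and IR, and no offer gains more than $2d$.
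\end{remark}

\section{The maximal domain}\label{sec:domain}

The assumptions cannot be necessary market by market. If one outcome is stable under the prior, as in Example~1 of \citet{li}, the constant mechanism works whatever the values are. I therefore ask which workers can be admitted to a domain if every market formed from the domain is to have a stable and incentive compatible mechanism.

Let $K$ be a finite set of kinds of job. A \emph{worker specification} consists of a finite type set $S$, a full-support prior on $S$, and functions $a_k,b_k:S\to\R$ for $k\in K$. Assumptions~\ref{ass:adv} and~\ref{ass:taste} apply to a specification with kinds in place of firms. A specification is \emph{plain} if $a_k$ does not depend on $k$ and every $b_k$ is zero. It is \emph{regular} if, for every $k$, $a_k(s)=a_k(s')$ implies $b_k(s)=b_k(s')$. Plain specifications are regular, and so are those in which every $a_k$ is one-to-one.

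\begin{definition}
A market is \textbf{drawn from} a set $\mathcal D$ of specifications if each firm $j$ has a kind $k(j)$, each worker $i$ has a specification $(a^i,b^i)$ in $\mathcal D$, types are independent, and
\[
a_{ij}=a^i_{k(j)},\qquad b_{ij}=\lambda\,b^i_{k(j)}+h_{ij}
\]
for some \emph{scale} $\lambda>0$ and some constants $h_{ij}$.
\end{definition}

The constants are the observable part of productivity. The scale measures the importance of the unobservable part.

\subsection{Necessity of the two conditions}

Advantageous selection is needed already with one worker and one firm.

\begin{proposition}[Adverse selection]\label{prop:lemons}
Consider one worker and one firm. Suppose that $b$ is a function of $a$, that $a+b$ is strictly increasing in $a$, and that Assumption~\ref{ass:adv} fails. Then a constant can be added to $b$ so that no Bayesian stable mechanism is BIC.
\end{proposition}

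The next theorem shows that the logic of Example~\ref{ex:rival} applies to every violation of Assumption~\ref{ass:taste}. It needs neither regularity nor any ordering of types.

\begin{theorem}[Informative tastes]\label{thm:taste}
Suppose that a specification violates Assumption~\ref{ass:taste}. For every sufficiently small $\lambda>0$, there is a market of scale $\lambda$ in which no Bayesian stable mechanism is BIC. The market has one worker with this specification, $|K|-1$ plain workers, and $|K|+1$ firms.
\end{theorem}

The market has two identical firms of the kind at which the assumption fails. It has one firm of every other kind, each with a plain rival who almost always wins the job. Stability bounds each of these firms' profits from below by approximately what the first worker would bid for the job. The rival's incentives bound its expectation from above by approximately the expected bid. So, with high probability, the rivals' wages identify the worker's taste class. Meanwhile the two identical firms must pay him his posterior value, and his incentives force that value to be nearly constant. His taste class must therefore be nearly uninformative about his value.

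\subsection{Characterization}

\begin{theorem}[Maximal domain]\label{thm:domain}
Let $\mathcal D$ be a set of regular specifications that contains all plain ones. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every market drawn from $\mathcal D$ has a Bayesian stable mechanism that is BIC.
\item Every market drawn from $\mathcal D$ has a Bayesian stable mechanism that is group strategy-proof.
\item Every specification in $\mathcal D$ has advantageous selection and uninformative tastes.
\end{enumerate}
\end{theorem}

Two corollaries describe the role of separability. At a high wage every type is willing to work, so Assumption~\ref{ass:taste} requires $\E[b_k\mid C]=\E[b_k]$ for every class $C$. With two or more classes this is a nontrivial linear restriction. Theorem~\ref{thm:taste} therefore gives the following.

\begin{corollary}[Generic impossibility without separability]
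Fix a type set, a prior and worker values $(a_k)$ that are not additively separable. For all $(b_k)$ outside a proper linear subspace, the conclusion of Theorem~\ref{thm:taste} holds.
\end{corollary}

With separability, no rescaling is needed when the types who are more willing to work also create more surplus. This follows from Theorem~\ref{thm:exist} and Proposition~\ref{prop:lemons}.

\begin{corollary}[Separable markets at a fixed scale]\label{cor:fixed}
Consider a market with independent types and additively separable worker values. Suppose that each $b_{ij}$ is a function of $a_{ij}$ and that $a_{ij}+b_{ij}$ is strictly increasing in $a_{ij}$. Selection is advantageous if and only if every market obtained by deleting agents and adding constants to the $b_{ij}$ has a Bayesian stable mechanism that is BIC. In that case the mechanism can be taken to be group strategy-proof.
\end{corollary}

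\section{Beyond the basic model}\label{sec:ext}

\subsection{Many-to-one markets}

Let firms hire any number of workers. If firm $j$ employs the set $W$, its profit is
\[
z_j=f_j(W)+\sum_{i\in W}\bigl(b_{ij}(t_i)-p_i\bigr),
\]
where $f_j:2^I\to\R$ is commonly known and $f_j(\emptyset)=0$. Assume that $f_j$ satisfies the gross substitutes condition of \citet{kc}. That is, if a set is optimal at some wages and some wages rise, then its members whose wages did not change belong to some set that is optimal at the new wages.

A \emph{deviation} of firm $j$ consists of a new set $W'$ and an offer $q_i$ to each $i\in W'\setminus W$. Retained workers keep their wages. The deviation \emph{blocks} if, given $o$, there is positive probability that all offers are accepted, and the firm's expected profit conditional on this event is strictly higher than under $o$. A mechanism is Bayesian stable if it is IR and, almost surely, no deviation blocks.

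\begin{theorem}[Many-to-one markets]\label{thm:many}
Under Assumptions~\ref{ass:ind}--\ref{ass:taste}, this market has a mechanism that is Bayesian stable and group strategy-proof.
\end{theorem}

\subsection{Correlated types}\label{sec:corr}

Independence cannot be dropped from Theorem~\ref{thm:exist}. In the next example worker values are separable and selection is advantageous under every belief.

\begin{example}[Negative correlation]\label{ex:corr}
There are two workers with types $L$ and $H$. Each values every job at $0$ if $L$ and at $-4$ if $H$. Each has his own pair of identical firms, which value him at $5$ if $L$ and at $2$ if $H$. The other pair values him at $-100$. The profiles $LL$ and $HH$ have probability $\eta$ each, and $LH$ and $HL$ have probability $\frac12-\eta$ each.
\end{example}

\begin{proposition}\label{prop:corr}
In Example~\ref{ex:corr}, for small $\eta>0$, no Bayesian stable mechanism is strategy-proof.
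\end{proposition}

Here one worker's unemployment nearly certifies that the other has type $L$. Too few $H$ types remain to dilute the pool as in Example~\ref{ex:pool}.

\section{Concluding remarks}\label{sec:conclusion}

A stable and incentive compatible clearinghouse can keep some of a worker's information private. It need not reveal by how much an employed worker prefers his job to unemployment, because nobody else's wage has to depend on that. In some markets it cannot avoid revealing how he compares jobs, because this sets his rivals' wages. Productivity may therefore depend on the first kind of information, as long as selection is advantageous, but the second kind must be uninformative about it.

Three questions remain.

\paragraph{A fixed scale.} Theorem~\ref{thm:domain} lets the scale vary. Propositions~\ref{prop:example} and~\ref{prop:sorting} and Corollary~\ref{cor:fixed} hold at a fixed scale, but I do not characterize the domain at a fixed scale in general.

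\paragraph{Confidential wages.} Theorem~\ref{thm:exist} remains valid if firms see only their own employee and his wage, by iterated expectations. The proof of Theorem~\ref{thm:taste} uses the fact that they see other wages. Whether confidentiality enlarges the domain is open.

\paragraph{Correlation.} Proposition~\ref{prop:corr} concerns dominant strategies. I do not know the maximal domain for Bayesian incentive compatibility when types are correlated.

\appendix
\section{Proofs}\label{app}

In the impossibility proofs, statements about outcomes hold almost surely. Since the prior has full support, they hold almost surely at every report profile. The realized type profile almost surely has positive posterior probability. So an offer that the realized type accepts, and that benefits the firm under every belief, is a block.

I also use the following fact. If a worker is employed by one of two identical firms and the other is vacant, then his wage equals his posterior value. It is at most this value by the employer's IR. It is at least this value because every type would accept a small raise from the vacant firm.

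\subsection{Proofs for Section~\ref{sec:failure}}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Suppose that a mechanism is Bayesian stable and BIC, and let $\rho=\Pr(s^A\mid o)$. By IR, worker $2$ can work only for $B$. Hence one of $A$ and $A'$ is always vacant, and worker $1$ is never unemployed. At $A$ or $A'$ his wage is $10+2\rho$. Firm $B$ is never vacant, since it could profitably hire worker $2$.

Suppose that worker $1$ is at $B$ with wage $p$. Since $B$ does not block with worker $2$, we have $20-p\ge\theta$, so $p\le12$. If worker $1$ has type $s^A$, an offer from $A$ just above $p-1$ attracts that type alone, so $p\ge13$, which is impossible. If he has type $s^B$, he accepts any offer from $A$ above $p+9$, so $p\ge1$ and $\theta=8$. Thus worker $1$ is at $B$ only at the profile $(s^B,8)$, and he then earns at most $21$.

Worker $2$ is therefore hired for sure after reporting $20$, and with probability at least $\frac12$ after reporting $8$. Type $8$ has a nonnegative payoff, so type $20$ can obtain at least $12\cdot\frac12=6$. Hence $\E[z_B\mid\theta=20]\le14$.

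When $\theta=20$, worker $1$ is at $A$ or $A'$ with a wage of at most $12$. If $\rho<1$, any offer from $B$ above $3$ is accepted with positive probability, so $z_B\ge17$. If $\rho=1$, any offer above $13$ is accepted, so $z_B\ge7$. It follows that $\Pr(\rho=1\mid\theta=20)\ge0.3$. Since $\rho=1$ occurs only at type $s^A$,
\[
\E[\rho\mid s^A]\ge2(0.3)(0.99)=0.594,
\qquad
\E[\rho\mid s^B]=1-\E[\rho\mid s^A]\le0.406 .
\]
Type $s^B$ obtains at least $10+2(0.594)>11$ by reporting $s^A$. He obtains at most $10+2(0.406)+11(0.01)<11$ by reporting truthfully. This contradicts BIC.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sorting}]
Let $\delta=a_B-a_A$. Add a constant to $b_A$ so that $\min b_A+\min a_A>0$. Then add a constant to $b_B$ so that
\[
0<\sigma:=b_A(N)-b_B(N)-\delta(N)<b_A(N)-\E[b_A].
\]
Consider a Bayesian stable mechanism. The worker is never unemployed, since $A$ could profitably hire all types. Suppose that he is at $B$ with wage $p$, so that $p\le\E[b_B\mid o]$. All types accept any offer from $A$ above $p+\delta(N)$, and
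\[
\E[b_A\mid o]-p-\delta(N)\ \ge\ \E[b_A-b_B\mid o]-\delta(N)\ \ge\ \sigma>0 .
\]
So $A$ blocks. Hence the worker is always at $A$, and BIC requires all types to have the same expected wage. By $A$'s IR, this wage is at most $\E[b_A]$.

When type $N$ has wage $p$, an offer from $B$ just above $p-\delta(N)$ attracts him alone. Thus $p\ge b_B(N)+\delta(N)=b_A(N)-\sigma>\E[b_A]$. So the mechanism is not BIC.
\end{proof}

\subsection{Proofs for Section~\ref{sec:exist}}

\begin{proof}[Proof of Lemma~\ref{lem:cal}]
For $\pi\in(0,1]$, let $M(\pi)=\E[b_j\mid C,\ Q\le\pi]$. On $C$, the events $\{Q\le F(y)\}$, $\{r\le y\}$ and $\{a_j+y-\alpha_j\ge0\}$ coincide. By Assumption~\ref{ass:taste},
\begin{equation}\label{eq:M}
M(F(y))=m_j(y-\alpha_j)\qquad\text{whenever }F(y)>0 .
\end{equation}
Since $\xi$ is independent of the type, $\pi M(\pi)$ is continuous, and it is affine between consecutive values of $F$. Hence $M$ is continuous, constant up to the first positive value of $F$, and monotone between consecutive values. By \eqref{eq:M} and Assumption~\ref{ass:adv}, $M$ is nonincreasing.

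Write $y=y(x)$ and $w=w_j(v)$. If $F(y-)>0$, then \eqref{eq:wage} and \eqref{eq:M} give
\[
M(F(y))\le v+w\le M(F(y-)).
\]
Choose $\pi(x)\in[F(y-),F(y)]$ with $M(\pi(x))=v+w$. If $F(y-)=0$, set $\pi(x)=0$. In this case every value of $r$ on $C$ is at least $y$, so $M\le m_j(w)\le v+w$ everywhere.

In both cases (i) holds, and $M(\pi'')\le v+w$ for every positive $\pi''\ge\pi(x)$. This is (ii) for $\pi'=0$. For $\pi'>0$, the number $M(\pi'')$ is a weighted average of $M(\pi')$ and the expectation in (ii). Since $M(\pi')\ge M(\pi'')$, that expectation is at most $M(\pi'')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reveal}]
Fix a transcript of positive probability. It specifies worker $i$'s class $C_i$, hence his list $x^1,x^2,\dots$, and the number $L$ of contracts that he proposed. Write $\pi^l=\pi(x^l)$ and $\pi^0=1$. The list ends with a contract of cutoff zero, so $x^{L+1}$ exists.

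The procedure uses the rank only to decide whether a worker who is not held proposes his next contract. By induction on rounds, the transcript therefore occurs if and only if, for each worker $i$, we have $t_i\in C_i$ and
\[
Q_i\in(0,\pi^L]\ \text{ if he ends employed},\qquad
Q_i\in(\pi^{L+1},\pi^L]\ \text{ if he ends unemployed}.
\]
This is a product event in the independent variables $(t_i,\xi_i)$, which proves conditional independence. An employed worker ends with $x^L$, so (i) follows from Lemma~\ref{lem:cal}(i).

For (ii), let $x=(j,v)$ be a contract that $i$ never proposed. It occupies position $L+1$ or later on his list.

If $i$ is employed, every type in $C_i$ accepts $q$ if $\alpha_j+q>y(x^L)$, and none accepts otherwise. In the first case $q>w_j(v)$, because $y(x^L)\ge y(x)$. Apply Lemma~\ref{lem:cal}(ii) with $\pi'=0$ and $\pi''=\pi^L\ge\pi(x)$.

If $i$ is unemployed, he accepts if and only if $r<\alpha_j+q$, that is, $Q_i\le F((\alpha_j+q)-)$. Given $\tau$, acceptance is therefore an event $\{\pi^{L+1}<Q_i\le\pi''\}$. If it has positive probability, then $\pi''>\pi^{L+1}\ge\pi(x)$. An accepting type has $Q_i>\pi(x)$, so $r\ge y(x)$ by \eqref{eq:consistent}, and hence $q>w_j(v)$. Apply Lemma~\ref{lem:cal}(ii) with $\pi'=\pi^{L+1}$.
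\end{proof}

The next proof uses the following theorem of \citet{hk}. Consider matching with finitely many contracts and strict preferences, in which each worker signs at most one contract. Suppose that each firm's choice is substitutable (a rejected contract remains rejected when more are available) and satisfies the law of aggregate demand (weakly more contracts are chosen when more are available). Then, under worker-proposing deferred acceptance, no group of workers can all obtain strictly preferred outcomes by submitting other rankings. A firm that chooses its single best contract satisfies both conditions.

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
\emph{Step 1: incentives.} Fix $\eps$ and the draws $(\xi_i)$. The contracts, their wages and the firms' rankings do not depend on reports. Each type $s$ of a worker is assigned a strict ranking: the list of his class, with unemployment inserted after the acceptable segment. The payoff $y(x)-r(s)$ is nonincreasing along the list. By \eqref{eq:consistent}, it is nonnegative on the acceptable segment and nonpositive after it. So an alternative with a strictly higher payoff is ranked strictly higher.

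A joint misreport that strictly raised the payoff of every member of a group would thus contradict the theorem of Hatfield and Kojima. Hence the map from reports to outcomes is group strategy-proof. It also gives every truthful worker a nonnegative payoff.

\emph{Step 2: approximate stability.} Fix $\tau$. Let $v_j$ be the margin held by firm $j$, with $v_j=0$ if it is vacant. Then $v_j<N\eps$, and $\E[z_j\mid\tau]=v_j\ge0$ by Lemma~\ref{lem:reveal}(i).

Let $\mu(i)\ne j$. By conditional independence, conditioning also on $i$'s acceptance of an offer leaves the expectation of $z_j$ equal to $v_j$. Worker $i$ never proposed $(j,v_j+\eps)$, because $j$ holds the highest margin that it received. By Lemma~\ref{lem:reveal}(ii), no offer to $i$ gains more than $\eps$. Since $o$ is a function of $\tau$,
\begin{equation}\label{eq:approx}
\E[z_j\mid o]\ge0
\quad\text{and}\quad
\E[G_{ijc}\mid o]\le\eps
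\qquad\text{for all }i,j,c .
\end{equation}

\emph{Step 3: the limit.} All wages paid lie between $-\max a$ and $\max b$. Let $O$ be the compact set of outcomes with such wages, where the set of matchings has the discrete topology. Let $\mathcal G\subseteq O^T$ be the set of maps that are group strategy-proof and give truthful workers nonnegative payoffs. A violation of either property consists of finitely many strict inequalities between continuous functions. So $\mathcal G$ is closed, and hence compact.

By Step 1, calibrated deferred acceptance is a probability measure $\Lambda_\eps$ on $\mathcal G$. Along some sequence $\eps\to0$, these measures converge weakly to a probability measure $\Lambda$ on $\mathcal G$. The mechanism $\Lambda$ is group strategy-proof and satisfies $u_i\ge0$.

For every continuous $\varphi:O\to[0,1]$, \eqref{eq:approx} gives
\[
\int_{\mathcal G}\sum_{t\in T}\beta(t)\,\varphi(g(t))\,G_{ijc}(t,g(t))\,d\Lambda_\eps(g)\ \le\ \eps .
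\]
The integrand is continuous in $g$. Hence $\E[\varphi(o)G_{ijc}]\le0$ under $\Lambda$. As this holds for all such $\varphi$, we obtain $\E[G_{ijc}\mid o]\le0$ almost surely. The same argument gives $\E[z_j\mid o]\ge0$. By Lemma~\ref{lem:linear}, $\Lambda$ is Bayesian stable.
\end{proof}

\subsection{Proofs for Section~\ref{sec:domain}}

\begin{proof}[Proof of Proposition~\ref{prop:lemons}]
Let $r_1<\dots<r_N$ be the values of the reservation wage $r=-a$. Let $b_l$ be the firm's value at $r_l$, and let $m_l=\E[b\mid r\le r_l]$. For some $n$ we have $m_n>m_{n-1}$, and hence $b_n>m_n$. Since $b_l-r_l$ is strictly decreasing in $l$, adding a constant to $b$ that makes $b_n-r_n$ small and positive yields
\[
b_l>r_l\ \text{ for }l\le n,\qquad b_l<r_l\ \text{ for }l>n,\qquad m_n<r_n .
\]
Suppose that a mechanism is Bayesian stable and BIC. When the worker is unemployed, let $r_l$ be the lowest reservation wage with positive posterior probability. An offer just above $r_l$ blocks if $l\le n$. So all types with $r\le r_n$ are employed for sure.

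A type with $r=r_n$ is paid at least $r_n$. By BIC, every type with $r\le r_n$ then has an expected wage of at least $r_n$. Types with $r>r_n$ are paid more than their value whenever they are employed. The firm's expected profit is therefore at most $\Pr(r\le r_n)(m_n-r_n)<0$, which contradicts IR.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:taste}]
Let Assumption~\ref{ass:taste} fail at the kind $0\in K$ and the wage $p$. Below, $k$ ranges over the other kinds. After a change of units for $\lambda$, assume that $|b_0|\le1$ and $|b_k|\le1$. Raise $p$ slightly, so that the set $P=\{s:a_0(s)+p\ge0\}$ is unchanged and $a_0(s)+p\neq0$ for all $s$. Let $\bar b=\E[b_0\mid P]$. There is a taste class $C$ with
\[
\Delta:=\bigl|\E[(b_0-\bar b)\one_{C\cap P}]\bigr|>0 .
\]
Define
\[
\bar u(s)=\max\{0,a_0(s)+p\},\qquad x_k(s)=a_k(s)+h-\bar u(s),
\]
where $h$ is so large that every $x_k$ is positive. On $P$ we have $x_k=a_k-a_0+h-p$. So two types in $P$ have the same vector $x=(x_k)$ if and only if they have the same taste.

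Choose $\gamma>0$ such that $|a_0(s)+p|\ge\gamma$ for all $s$, and such that distinct values of each $x_k$ differ by at least $\gamma$. Fix any $\lambda$ with
\begin{equation}\label{eq:lambda}
0<\lambda<\min\Bigl\{\gamma,\ \frac{\gamma\Delta}{10|K|}\Bigr\}.
\end{equation}

\emph{The market.} Worker $0$ has the given specification, and $s$ denotes his type. Two firms $A$ and $A'$ of kind $0$ value him at $p+\lambda b_0$. For each $k$, a firm $B_k$ of kind $k$ values him at $h+\lambda b_k$.

For each $k$ there is also a plain worker, rival $k$, who values every job at $\theta_k$. The possible values of $\theta_k$ are the numbers $x_k(s')+3\lambda$ for $s'\in S$, and the largest has probability at least $1-\eta$. Firm $B_k$ values rival $k$ at $0$. Every other firm values him at a constant below $-\max\theta_k$, so by IR he can work only for $B_k$. All types are independent.

Suppose that, along a sequence $\eta\to0$, these markets have Bayesian stable BIC mechanisms. Write $O(\eta)$ for terms bounded by a multiple of $\eta$, with $\lambda$ held fixed. By IR, wages are bounded uniformly in $\eta$. Let $\Omega$ be the event that every rival has his largest type. It is independent of $s$ and has probability $1-O(\eta)$.

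\emph{Step 1: consequences of stability.} One of $A$ and $A'$ is always vacant, and it values every type of worker $0$ at $p-\lambda$ or more. Together with IR, this gives
\begin{equation}\label{eq:lower}
u_0\ge\bar u(s)-\lambda .
\end{equation}
If $B_k$ employs worker $0$, then \eqref{eq:lower} bounds his wage from below, and the firm's expected profit is at most $x_k(s)+2\lambda$ under every belief. The same bound holds if $B_k$ is vacant. By hiring rival $k$ out of unemployment, it could earn arbitrarily close to $\theta_k$. Hence
\begin{equation}\label{eq:hired}
\text{rival $k$ works for $B_k$ whenever }\theta_k\ge x_k(s)+3\lambda .
\end{equation}

On $\Omega$, therefore, every $B_k$ employs its rival. Let $Z$ be the event that worker $0$ is at $A$ or $A'$. His wage there is at most $p+\lambda$. Since $\lambda<\gamma$, IR and \eqref{eq:lower} imply that, on $\Omega$, the event $Z$ occurs if and only if $s\in P$. Also, $u_0\le\bar u(s)+\lambda$ on $\Omega$.

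Let $v_k$ be minus the wage of rival $k$. This is a function of $o$, and it is $B_k$'s profit when it employs him. On $\Omega$, worker $0$ accepts any offer from $B_k$ above $\bar u(s)+\lambda-a_k(s)$, and he is worth at least $h-\lambda$ to $B_k$. So
\begin{equation}\label{eq:v}
v_k\ge x_k(s)-2\lambda\qquad\text{on }\Omega .
\end{equation}

\emph{Step 2: the rivals' wages disclose tastes.} Fix $k$, and let $x^1<\dots<x^L$ be the values of $x_k$. Let $U_l$ be the expected payoff of rival $k$ with type $x^l+3\lambda$. By \eqref{eq:hired} and independence, this type is employed with probability at least $\Pr(x_k\le x^l)$. BIC gives
\[
U_{l+1}\ge U_l+(x^{l+1}-x^l)\Pr(x_k\le x^l).
\]
Summing and using $U_1\ge0$ yields $U_L\ge x^L-\E[x_k]$. The largest type is always employed, so $U_L=x^L+3\lambda-\E[v_k\mid\theta_k=x^L+3\lambda]$. It follows that
\[
\E[\,v_k+2\lambda-x_k(s)\mid\Omega\,]\le5\lambda+O(\eta).
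\]
By \eqref{eq:v}, the variable inside this expectation is nonnegative on $\Omega$.

Let $\hat x_k(o)$ be the largest value of $x_k$ that does not exceed $v_k+2\lambda$, chosen arbitrarily if there is none. Then $\hat x_k=x_k(s)$ whenever $0\le v_k+2\lambda-x_k(s)<\gamma$. Markov's inequality and a union bound over $k$ give
\begin{equation}\label{eq:decode}
\Pr\bigl(\hat x(o)\ne x(s)\bigr)\le\frac{5|K|\lambda}{\gamma}+O(\eta).
\end{equation}

\emph{Step 3: the outcome says almost nothing about the value of worker $0$.} Let $Y=\E[b_0\mid o]-\bar b$. On $Z$ his wage equals his posterior value $p+\lambda\bar b+\lambda Y$. A report $s'\in P$ leads to $Z$ whenever $\Omega$ occurs. So this report gives type $s$ the expected payoff
\[
a_0(s)+p+\lambda\bar b+\lambda\E[Y\mid s']+O(\eta).
\]
By BIC, the numbers $\E[Y\mid s]$ for $s\in P$ differ from one another by $O(\eta)$. Both $Y$ and $Z$ are determined by $o$, and $Z$ coincides with $\{s\in P\}$ on $\Omega$. Therefore
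\begin{align*}
\E[Y^2\one_Z]&=\E[Y(b_0-\bar b)\one_Z]\\
&=\sum_{s\in P}\Pr(s)\,\bigl(b_0(s)-\bar b\bigr)\,\E[Y\mid s]+O(\eta)\ =\ O(\eta),
\end{align*}
where the last equality uses $\sum_{s\in P}\Pr(s)(b_0(s)-\bar b)=0$.

\emph{Step 4: contradiction.} Let $\hat C$ be the event that $Z$ occurs and $\hat x(o)$ equals the common value of $x$ on $C\cap P$. This event is determined by $o$. By Step 3 and the Cauchy--Schwarz inequality,
\[
\bigl|\E[(b_0-\bar b)\one_{\hat C}]\bigr|=\bigl|\E[Y\one_{\hat C}]\bigr|\le\E[Y^2\one_Z]^{1/2}\longrightarrow0 .
\]
On $\Omega\cap\{\hat x(o)=x(s)\}$, the event $\hat C$ coincides with $\{s\in C\cap P\}$. Since $|b_0-\bar b|\le2$, letting $\eta\to0$ and using \eqref{eq:decode} gives $\Delta\le10|K|\lambda/\gamma$. This contradicts \eqref{eq:lambda}. So for all small $\eta$ the market has no Bayesian stable BIC mechanism.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:domain}]
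Suppose that (iii) holds. Assumptions~\ref{ass:adv} and~\ref{ass:taste} are preserved by positive affine transformations of each $b_k$. In a market drawn from $\mathcal D$, a worker's taste classes are unions of the classes of his specification, and the equality in Assumption~\ref{ass:taste} passes to unions. So Theorem~\ref{thm:exist} gives (ii). Clearly (ii) implies (i).

Suppose that (iii) fails. If a specification in $\mathcal D$ violates Assumption~\ref{ass:taste}, then (i) fails by Theorem~\ref{thm:taste}. If it violates Assumption~\ref{ass:adv} at the kind $k$, then $b_k$ is a function of $a_k$ by regularity, and $a_k+\lambda b_k$ is strictly increasing in $a_k$ for all small $\lambda>0$. So (i) fails by Proposition~\ref{prop:lemons}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ext}}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $\eps<1$, and use the margins $\{-N\eps,\dots,N\eps\}$. Here $N$ is the least integer such that $N\eps$ exceeds $\max a+\max b$ and every number $1+|f_j(W\cup\{i\})-f_j(W)|$. Workers' lists are built as before.

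From any set of contracts, firm $j$ chooses at most one per worker so as to maximize $f_j(W)+\sum_{i\in W}(v_i+\zeta_i)$. Here $W$ is the set of chosen workers and $v_i$ are their margins. The constants $\zeta_i\in(0,\eps)$ are generic, so that the maximizer is always unique. A contract with margin $-N\eps$ is never chosen.

Choice that maximizes a quasi-linear gross substitutes objective is substitutable and satisfies the law of aggregate demand \citep{hm}. So Step 1 of the proof of Theorem~\ref{thm:exist} applies. Lemma~\ref{lem:reveal} also applies, since its proof does not depend on firms' choice rules.

By substitutability, the contracts that $j$ holds at the end are its choice from all the proposals that it received. Let $v_{ij}$ be the highest margin that $i$ proposed to $j$, or $-N\eps$ if he proposed none. Then $j$'s set of employees $W$ maximizes $f_j(W')+\sum_{i\in W'}(v_{ij}+\zeta_i)$ over all $W'\subseteq I$, and each $i\in W$ has the margin $v_{ij}$.

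Consider a deviation to $W'$, and condition on $\tau$ and on the acceptance of all offers. By Lemma~\ref{lem:reveal}, each $i\in W$ has expected value net of his wage equal to $v_{ij}$. Each $i\in W'\setminus W$ has expected value net of the offer at most $v_{ij}+\eps$. The gain is therefore at most
\[
\eps\,|W'\setminus W|+\sum_{i\in W\setminus W'}\zeta_i\ \le\ \eps\,|I| .
\]
The case $W'=\emptyset$ gives the firm's IR up to the same error.

Since $N\eps$ stays bounded as $\eps\to0$, so do wages. Write offers as raises over current wages. The realized gain from a deviation, multiplied by the indicator that all offers are accepted, is then continuous in the outcome. Rational raises suffice, as in Lemma~\ref{lem:linear}. Step 3 of the proof of Theorem~\ref{thm:exist} applies to these functions and completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
Suppose that a mechanism is Bayesian stable and strategy-proof. Let $\rho_i=\Pr(t_i=L\mid o)$ and $\chi=\Pr(HH\mid o)$. By IR, a worker can be employed only by his own pair of firms. His wage is then $2+3\rho_i$, and $\rho_i\ge\frac23$, because either $\rho_i=1$ or the wage is acceptable to type $H$. An unemployed worker has $\rho_i=0$, since otherwise the offer $1$ blocks.

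Let $Z$ be the event that both workers are employed. On $Z$ we have $\Pr(LL\mid o)\ge\rho_1+\rho_2-1\ge\frac13$, so $\Pr(Z)\le3\eta$. When only worker $1$ is employed, $1-\rho_1=\chi$. Hence
\[
\E[(1-\rho_1)\one\{\text{worker $1$ is employed}\}]\le\Pr(Z)+\E[\chi]\le4\eta .
\]
At the profile $LH$, worker $1$ is thus employed for sure at an expected wage of $5-O(\eta)$. At $HH$ he can therefore obtain $1-O(\eta)$ by reporting $L$. The same holds for worker $2$. By strategy-proofness,
\[
\E[u_1+u_2\mid HH]\ge2-O(\eta).
\]

At $HH$, however, $u_1+u_2\le1$ outside $Z$, while $u_1+u_2=3(\rho_1+\rho_2)-4\le2-6\chi$ on $Z$. So
\[
\E[(u_1+u_2-1)\one_{HH}]\le\E[\chi(1-6\chi)\one_Z]\le\frac{3\eta}{24}.
\]
Thus $\E[u_1+u_2\mid HH]\le\frac98$, a contradiction for small $\eta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Akerlof(1970)]{akerlof}
Akerlof, G. A. (1970). The market for ``lemons'': Quality uncertainty and the market mechanism. \emph{Quarterly Journal of Economics} 84, 488--500.

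\bibitem[Azevedo and Gottlieb(2017)]{ag}
Azevedo, E. M. and D. Gottlieb (2017). Perfect competition in markets with adverse selection. \emph{Econometrica} 85, 67--105.

\bibitem[Bikhchandani(2017)]{bikh}
Bikhchandani, S. (2017). Stability with one-sided incomplete information. \emph{Journal of Economic Theory} 168, 372--399.

\bibitem[Bikhchandani and Mishra(2026)]{bm}
Bikhchandani, S. and D. Mishra (2026). Strategy-proof and efficient job matching with participation constraints. arXiv:2605.01715.

\bibitem[Chakraborty et~al.(2010)]{cco}
Chakraborty, A., A. Citanna and M. Ostrovsky (2010). Two-sided matching with interdependent values. \emph{Journal of Economic Theory} 145, 85--105.

\bibitem[Chen and Hu(2024)]{chenhu}
Chen, Y.-C. and G. Hu (2024). Bayesian stable states. \emph{Games and Economic Behavior} 145, 102--116.

\bibitem[Crawford and Knoer(1981)]{ck}
Crawford, V. P. and E. M. Knoer (1981). Job matching with heterogeneous firms and workers. \emph{Econometrica} 49, 437--450.

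\bibitem[de~Meza and Webb(1987)]{dmw}
de Meza, D. and D. C. Webb (1987). Too much investment: A problem of asymmetric information. \emph{Quarterly Journal of Economics} 102, 281--292.

\bibitem[Demange and Gale(1985)]{dg}
Demange, G. and D. Gale (1985). The strategy structure of two-sided matching markets. \emph{Econometrica} 53, 873--888.

\bibitem[Dimitrov and Majumdar(2025)]{dm}
Dimitrov, D. and D. Majumdar (2025). Incomplete information and matching of likes: A mechanism design approach. arXiv:2512.18764.

\bibitem[Dworczak(2020)]{dworczak}
Dworczak, P. (2020). Mechanism design with aftermarkets: Cutoff mechanisms. \emph{Econometrica} 88, 2629--2661.

\bibitem[Hatfield and Kojima(2009)]{hk}
Hatfield, J. W. and F. Kojima (2009). Group incentive compatibility for matching with contracts. \emph{Games and Economic Behavior} 67, 745--749.

\bibitem[Hatfield and Milgrom(2005)]{hm}
Hatfield, J. W. and P. R. Milgrom (2005). Matching with contracts. \emph{American Economic Review} 95, 913--935.

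\bibitem[Jagadeesan et~al.(2020)]{jkr}
Jagadeesan, R., S. D. Kominers and R. Rheingans-Yoo (2020). Lone wolves in competitive equilibria. \emph{Social Choice and Welfare} 55, 215--228.

\bibitem[Jehiel et~al.(2006)]{jmmz}
Jehiel, P., M. Meyer-ter-Vehn, B. Moldovanu and W. R. Zame (2006). The limits of ex post implementation. \emph{Econometrica} 74, 585--610.

\bibitem[Kelso and Crawford(1982)]{kc}
Kelso, A. S. and V. P. Crawford (1982). Job matching, coalition formation, and gross substitutes. \emph{Econometrica} 50, 1483--1504.

\bibitem[Leonard(1983)]{leonard}
Leonard, H. B. (1983). Elicitation of honest preferences for the assignment of individuals to positions. \emph{Journal of Political Economy} 91, 461--479.

\bibitem[Li(2026)]{li}
Li, X. (2026). Lone wolves and lattices in Bayesian matching with transfers. arXiv:2611.34524.

\bibitem[Liu(2020)]{liu}
Liu, Q. (2020). Stability and Bayesian consistency in two-sided markets. \emph{American Economic Review} 110, 2625--2666.

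\bibitem[Liu et~al.(2014)]{lmps}
Liu, Q., G. J. Mailath, A. Postlewaite and L. Samuelson (2014). Stable matching with incomplete information. \emph{Econometrica} 82, 541--587.

\bibitem[Milgrom and Segal(2020)]{ms}
Milgrom, P. and I. Segal (2020). Clock auctions and radio spectrum reallocation. \emph{Journal of Political Economy} 128, 1--31.

\bibitem[Samuelson(1984)]{samuelson}
Samuelson, W. (1984). Bargaining under asymmetric information. \emph{Econometrica} 52, 995--1005.

\bibitem[Yenmez(2013)]{yenmez}
Yenmez, M. B. (2013). Incentive-compatible matching mechanisms: Consistency with various stability notions. \emph{American Economic Journal: Microeconomics} 5(4), 120--141.

\end{thebibliography}

\end{document}
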